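# ON THE NUMBER OF SOLUTIONS IN GENERIC FAMILIES OF QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many global solutions the problem

$$\text{Minimize } c^Tx+\tfrac12x^TDx\quad\text{subject to } Ax\ge b,\ x\ge 0$$

can have when its data run through a generic $k$-parameter family. An infinite solution set is counted by its maximal convex subsets. The bound $k+1$, familiar for smooth functions, holds for all problem sizes if and only if $k\le5$. The best bound valid for all sizes is finite, and its logarithm has order $\sqrt k$. For problems in which $A$ has at most one row, we find the best bound exactly for every $k$. If only $c$ and $b$ vary, the best bound valid for all fixed $(D,A)$ is $2^k$.

*Mathematics subject classification.* 90C31, 90C20, 90C26.

*Key words and phrases.* Quadratic programming, solution map, generic family, phase rule, Lagrange multiplier.

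## 1. Introduction

For $n\ge1$ and $m\ge0$, let $\mathcal P_{n,m}$ be the space of quadruples $p=(D,A,c,b)$, where $D$ is a symmetric $n\times n$ matrix, $A\in\mathbf R^{m\times n}$, $c\in\mathbf R^n$ and $b\in\mathbf R^m$. Each $p$ defines a problem $(P)$:

$$\begin{aligned}&\text{Minimize}\quad f(x):=c^Tx+\tfrac12x^TDx,\\&\text{subject to}\quad Ax\ge b,\quad x\ge0.\end{aligned}$$

Its set of global solutions is denoted by $\operatorname{sol}(p)$, and its optimal value by $f^*$.

Tam [13, Theorem 3.1 and Corollary 3.1] proved that $\operatorname{sol}(\cdot)$ is continuous at $p$ if and only if $(P)$ has exactly one solution and

$$Ax_0>b\ \text{ for some }x_0\ge0,\qquad \operatorname{sol}(D,A,0,0)=\{0\}.\tag{1.1}$$

(See [9] for the surrounding theory.) Under (1.1), therefore, every discontinuity is a tie between solutions. A tie in a single problem can be removed by a small perturbation, but ties in a family of problems may persist. Our question is how many solutions can be tied persistently in a family with $k$ parameters.

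Two parameters already suffice to produce a segment of solutions. We therefore count the nonempty maximal convex subsets of $\operatorname{sol}(p)$, and denote their number by $\nu(p)$. It equals $|\operatorname{sol}(p)|$ when the solution set is finite, and it is never less than the number of connected components. Put

$$\Sigma_s=\Sigma_s(n,m)=\{p\in\mathcal P_{n,m}:\nu(p)\ge s\}.$$

This set is semialgebraic, as we shall see. Define

$$N_m(k)=\sup\{s:\operatorname{codim}\Sigma_s(n,m)\le k\text{ for some }n\},\qquad N(k)=\sup_mN_m(k).$$

By Corollary 3.1 below, these are the best bounds for $\nu$ in generic $k$-parameter families.

In a generic $k$-parameter family of smooth functions on a compact manifold, no member has more than $k+1$ global minimizers. This form of the Gibbs phase rule follows from multijet transversality [8]. That argument needs perturbations that act independently at different points, and the data of $(P)$ do not provide enough of them.

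The genericity theorems of [3], [7], [12] concern a single typical problem, that is, $k=0$. Convexity arguments for families, as in [2], bound the dimension of a convex set of minimizing measures. In our setting they bound the dimension of a convex hull, which does not limit the number of its vertices. Known counts of solutions, such as the bound of one per face for finite solution sets [13, Lemma 3.6] and the estimates in [4], depend on the size of the problem. We know of no earlier bound for $(P)$ that depends on $k$ alone.

The answer involves the following function. Write

$$k=\binom{r+1}2+t,\quad 0\le t\le r,\qquad\text{and put}\qquad g(k)=2^r+\lfloor2^{t-1}\rfloor.\tag{1.2}$$

Its values for $k=0,1,2,\dots$ are $1,2,3,4,5,6,8,9,10,12,16,\dots$. Such numbers are known in discrete settings. They count cliques in extremal graphs [14]. The cut polytope of dimension $\binom{r+1}2$ has $2^r$ vertices [15], while its faces of dimension at most five are simplices [5]. In $(P)$, however, the solutions need not be binary or lie at vertices, and the feasible set moves.

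Section 2 treats perturbations that leave $A$ fixed. Section 3 contains the main result, which compares $N_m(k)$ and $N(k)$ with $g(k)$. The starting point is the proof of [13, Lemma 3.7], where a tie between two solutions is broken by changing either $c$ or $b$. We apply these two devices repeatedly and count the independent ways of breaking ties. The upper bounds need no constraint qualification and no nondegeneracy assumption.

Throughout, $I$ is the identity matrix and $\mathbf 1$ is a vector of ones. The empty set has infinite codimension, and for $m=0$ the vector $b$ counts as zero. If $V_1,V_2$ are linear spaces of functions on a set, $V_1V_2$ is the span of their pointwise products.

## 2. Perturbations with a fixed constraint matrix

We first let only $c$ and $b$ vary.

**Theorem 2.1.** *Fix $D$ and $A$. If the set $\{(c,b):\nu(D,A,c,b)\ge s\}$ has codimension at most $k$, then $s\le2^k$. For every $k$, equality is attained for some pair $(D,A)$.*

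The three lemmas leading to the proof will also be used in Section 3.

Let $\ell_1(x),\dots,\ell_{m+n}(x)$ be the components of $(Ax-b,x)$. Since the constraints are affine, every solution $x$ has a multiplier $y=(\lambda,\mu)\in\mathbf R^m\times\mathbf R^n$ satisfying

$$Dx+c=A^T\lambda+\mu,\qquad y\ge0,\qquad y_j\ell_j(x)=0\quad\text{for all }j.\tag{2.1}$$

Multiplying the first equation by $x^T$ gives

$$c^Tx+b^T\lambda=2f^*.\tag{2.2}$$

**Definition 2.1.** A set $X\subset\operatorname{sol}(p)$ is *separated* if no midpoint of two distinct points of $X$ belongs to $\operatorname{sol}(p)$.

**Lemma 2.1.**

(i) *Let $x,x'$ be distinct points of a separated set, and let $y$ be any multiplier at $x$. Then $y_j>0$ and $\ell_j(x')>0$ for some $j$.*

(ii) *A separated set is finite and has no three collinear points.*

(iii) *$\nu(p)$ is the largest cardinality of a separated subset of $\operatorname{sol}(p)$.*

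*Proof.* For solutions $x,x'$ we have

$$f(x+t(x'-x))=f^*+t(1-t)B(x,x'),\qquad B(x,x'):=x^TDx'+c^T(x+x')-2f^*.\tag{2.3}$$

Thus $B(x,x')\ge0$. If $B(x,x')=0$, the whole segment $[x,x']$ consists of solutions; otherwise only its endpoints do. Differentiating (2.3) at $t=0$ and using (2.1), we get

$$B(x,x')=\sum_jy_j\ell_j(x').$$

This proves (i). In particular, distinct points of a separated set have distinct sets of active constraints. Together with (2.3), this gives (ii).

Every solution lies in a maximal convex subset of $\operatorname{sol}(p)$, and such a subset contains at most one point of a separated set. Conversely, let $x,x'$ be relative interior points of maximal convex subsets $C,C'$. The function $B$ is affine in each argument and nonnegative on $C\times C'$. If $B(x,x')=0$, it therefore vanishes on $C\times C'$. Then $\operatorname{conv}(C\cup C')\subset\operatorname{sol}(p)$, so $C=C'$. Hence choosing a relative interior point in each maximal convex subset gives a separated set of cardinality $\nu(p)$. ∎

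By (iii) and the Tarski–Seidenberg theorem, $\Sigma_s$ is semialgebraic. We use two further standard facts [6, Chapters 6 and 7].

- A semialgebraic set-valued map with nonempty values has a semialgebraic selection.
- The domain of a semialgebraic map is a finite disjoint union of $C^1$ manifolds on each of which the map is $C^1$. Each manifold can be required to lie inside or outside a prescribed semialgebraic set.

**Lemma 2.2.** *Let $\mathcal L$ be an affine subspace of $\mathcal P_{n,m}$ with direction space $\mathcal L_0$. Suppose that $s\ge2$ and that $\Sigma_s\cap\mathcal L$ has codimension at most $k$ in $\mathcal L$. Then there exist $p=(D,A,c,b)\in\mathcal L$, a separated set $X\subset\operatorname{sol}(p)$ with $|X|=s$, and a subspace $\mathcal T\subset\mathcal L_0$ of codimension at most $k$ with the following properties.*

(i) *For any choice of multipliers $y(x)=(\lambda(x),\mu(x))$, $x\in X$, and any $\dot p=(\dot D,\dot A,\dot c,\dot b)\in\mathcal T$, the function*

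$$(\Phi\dot p)(x):=\dot c^Tx+\tfrac12x^T\dot Dx-\lambda(x)^T(\dot Ax-\dot b)$$

*is constant on $X$.*

(ii) *If $b=0$, then $\dot b=0$ for all $\dot p\in\mathcal T$, and some linear form equals $1$ on $X$.*

*Proof.* First consider any $p\in\Sigma_s$ with $b=0$. We claim that it has a separated set of $s$ points on which some linear form equals $1$. If $f^*\ne0$, this follows from (2.2). If $f^*=0$, then $c^Tx=x^TDx=0$ at every solution. Positive multiples of solutions are then solutions, and $B(x,x')=x^TDx'$. The points of a separated set of size $s\ge2$ are thus nonzero, and dividing each by the sum of its coordinates gives the required set.

Now select a separated set $\{x^1(p),\dots,x^s(p)\}$ semialgebraically on $\Sigma_s\cap\mathcal L$, with this additional property whenever $b=0$. Partition the domain into manifolds on which the selection is $C^1$, compatibly with $\{b=0\}$. Take a point $p$ on a manifold of maximal dimension. Let $\mathcal T$ be the tangent space and $X$ the selected set at $p$. Then (ii) holds.

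To prove (i), follow a curve in this manifold through $p$ with velocity $\dot p$. Let $\dot x$ be the velocity of a selected solution $x\in X$. The derivative of the optimal value along the curve is

$$\dot c^Tx+\tfrac12x^T\dot Dx+\lambda(x)^TA\dot x+\mu(x)^T\dot x.$$

A constraint with a positive multiplier vanishes at $p$ and is nonnegative along the curve, so its derivative is zero. Hence $\mu(x)^T\dot x=0$ and $\lambda(x)^T(A\dot x+\dot Ax-\dot b)=0$. The derivative of the optimal value is therefore $(\Phi\dot p)(x)$, whichever $x\in X$ is used. ∎

Given a nonempty separated set $X$ and multipliers $y(x)$, regard $\ell_j$ and $y_j$ as functions on $X$. Let $U$ be the space of restrictions to $X$ of affine functions, and put

$$\Lambda=U+\operatorname{span}\{\lambda_1,\dots,\lambda_m\}.$$

Every $\ell_j$ belongs to $U$. By (2.1), every $y_j$ belongs to $\Lambda$. In the situation of Lemma 2.2 we have

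$$\dim\big(\Phi(\mathcal L_0)+\text{constants}\big)\le k+1.\tag{2.4}$$

The space in (2.4) is $\Lambda$ if $(c,b)$ varies, $UU+\Lambda$ if $(D,c,b)$ varies, and $U\Lambda$ if all the data vary.

For a nonempty set $Y\subset X$, let

$$u(Y),\quad w(Y),\quad u_2(Y),\quad v(Y),\quad w_2(Y)$$

be the dimensions of the restrictions to $Y$ of $U$, $\Lambda$, $UU$, $U\Lambda$, $\Lambda\Lambda$, respectively. These numbers are nondecreasing in $Y$ and equal $1$ on singletons. Moreover, $u\le w\le v$.

If $|Y|\ge2$, Lemma 2.1(i) provides an index $j$ for which both sets

$$Y^+=\{x\in Y:\ell_j(x)>0\},\qquad Y^-=\{x\in Y:y_j(x)>0\}$$

are nonempty. We fix such an index for each $Y$. The two sets are disjoint by (2.1), but they need not cover $Y$.

**Lemma 2.3.** *If $|Y|\ge2$, then*

$$u(Y\setminus Y^+)\le u(Y)-1,\qquad w(Y\setminus Y^\pm)\le w(Y)-1,\tag{2.5}$$

$$u_2(Y)\ge u_2(Y\setminus Y^+)+u(Y^+),\tag{2.6}$$

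$$v(Y)\ge v(Y\setminus Y^+)+w(Y^+),\qquad v(Y)\ge v(Y\setminus Y^-)+u(Y^-),\tag{2.7}$$

$$w_2(Y)\ge w_2(Y\setminus Y^\pm)+w(Y^\pm).\tag{2.8}$$

*Furthermore, for every nonempty $Y\subset X$ and every $\alpha\ge1$,*

$$|Y|\le\alpha^{u(Y)-1}(1+1/\alpha)^{w(Y)-1}.\tag{2.9}$$

*Proof.* Let $V_1,V_2$ be spaces of functions on $Y$, and let $Z$ be the support of some $\varphi\in V_1$. The subspace $\varphi V_2$ of $V_1V_2$ vanishes on $Y\setminus Z$ and has dimension $\dim(V_2|_Z)$. Therefore

$$\dim V_1V_2\ge\dim\big((V_1V_2)|_{Y\setminus Z}\big)+\dim(V_2|_Z).$$

Take $\varphi=\ell_j\in U\subset\Lambda$ or $\varphi=y_j\in\Lambda$, and let $V_2$ be the constants, $U$ or $\Lambda$. This gives (2.5)–(2.8).

Inequality (2.9) holds for singletons. For larger $Y$, induction and (2.5) give

$$|Y|\le|Y\setminus Y^+|+|Y\setminus Y^-|\le\big(\alpha^{u(Y)-2}+\alpha^{u(Y)-1}\big)(1+1/\alpha)^{w(Y)-2},$$

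which is (2.9). ∎

**Proof of Theorem 2.1.** We may assume $s\ge2$. Lemma 2.2 and (2.4) give $w(X)\le k+1$. Hence $s\le2^k$, by (2.9) with $\alpha=1$.

For $k\ge1$, take $n=m=k$, $D=-2I$ and $A=-I$. If $c=-b>0$, the problem is to minimize $\sum_ix_i(c_i-x_i)$ over $0\le x\le c$, and it has $2^k$ solutions. These pairs $(c,b)$ form a set of codimension $k$. For $k=0$, take $D=I$ and $m=0$. ∎

No bound in terms of $k$ alone is possible if the constraints are kept fixed.

**Example 2.1.** Let $\Pi$ be a regular $M$-gon in the positive quadrant, with centre $z^0$. Minimize $-\sum_{i=1}^L\|z_i-z^0\|^2$ over $(z_1,\dots,z_L)\in\Pi^L$. Up to an additive constant, this is a problem $(P)$ with $n=2L$, $m=LM$ and $M^L$ solutions. For $L=1$, arbitrarily many solutions thus occur in codimension at most $2$ when only $c$ varies. Since the objective can be rescaled, they occur in codimension at most $4$ when $(D,c)$ varies.

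Allowing $D$ to vary along with $(c,b)$ lowers the bound of Theorem 2.1 considerably.

**Theorem 2.2.** *Fix $A$. If the set $\{(D,c,b):\nu(D,A,c,b)\ge s\}$ has codimension at most $k$, then*

$$s\le e\,(k+1)^{2\sqrt{k+1}}.$$

*For every $L\ge3$, the value $s=L^L$ is attained for some $A$ with $k=3L^2+3L$. Thus the logarithm of the best bound valid for all $A$ has order $\sqrt k\,\ln k$.*

*Proof.* Let $s\ge2$, and put $K=k+1$ and $d=\sqrt K$. Lemma 2.2 and (2.4) give $u_2(X)\le K$ and $w(X)\le K$. It suffices to prove, by induction on $|Y|$, that

$$|Y|\le K^{d+u_2(Y)/d}(1+1/K)^{w(Y)}.$$

This is clear for singletons. For $|Y|\ge2$, put $Q=K^{d+u_2(Y)/d}(1+1/K)^{w(Y)-1}$. By induction and (2.5), both sets $Y\setminus Y^\pm$ have at most $Q$ points.

If $u(Y^+)\ge d$, then (2.6) improves one of these bounds to $|Y\setminus Y^+|\le Q/K$. If $u(Y^+)<d$, then (2.9) with $\alpha=K$ gives $|Y^+|\le Q/K$. In either case $|Y|\le Q(1+1/K)$, as required.

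For the second assertion, take $M=L$ in Example 2.1. The whole space of triples $(D,c,b)$ then has dimension $3L^2+3L$. ∎

## 3. Perturbations of all the data

We now come to the main result. The function $g$ is defined in (1.2).

**Theorem 3.1.**

(a) *For all $m\ge0$ and $k\ge0$,*

$$g(k)\le N_m(k)\le g\Big(k+\binom m2\Big).$$

*In particular, $N_0(k)=N_1(k)=g(k)$, and for each fixed $m$ the number $N_m(k)$ has order $2^{\sqrt{2k}}$.*

(b) *$N(k)=g(k)$ for $k\le7$. The equality $N(k)=k+1$ holds if and only if $k\le5$.*

(c) *$N(k)$ is finite for every $k$, and as $k\to\infty$,*

$$\big(\sqrt2\,\ln2-o(1)\big)\sqrt k\le\ln N(k)\le\Big(\frac2{\sqrt e}+o(1)\Big)\sqrt k.$$

The two constants in (c) are $0.980\ldots$ and $1.213\ldots$. The first failure of the phase rule can be seen directly.

**Example 3.1.** Let $n=m=3$. For $(A,b)$ near $(-I,-\mathbf 1)$ and $\alpha_1,\alpha_2,\alpha_3>0$, put

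$$f(x)=\sum_{i=1}^3\alpha_ix_i(Ax-b)_i.$$

The feasible set is a slightly deformed cube. On it, $f$ is nonnegative and vanishes exactly at the eight vertices. Since $c_i=-\alpha_ib_i$, these problems form a manifold of dimension $15$ in the $21$-dimensional space $\mathcal P_{3,3}$. Thus eight solutions occur in codimension six.

The proof of the theorem rests on four lemmas. In Lemmas 3.2 and 3.3, $X$ is any nonempty separated set, equipped with any multipliers.

**Lemma 3.1.** *The function $g$ is strictly increasing, and*

$$2^{\sqrt{2k}-3/2}<g(k)<2^{\sqrt{2k}+1}.\tag{3.1}$$

*For all integers $k\ge0$ and $d\ge1$,*

$$g(k)+\min\{g(k),2^{d-1}\}\le g(k+d).\tag{3.2}$$

*Proof.* The formula in (1.2) remains valid for $t=r+1$, so $g$ is strictly increasing. Since $r\le\sqrt{2k}<r+\frac32$ and $2^r\le g(k)<2^{r+1}$, we get (3.1). The following four cases give (3.2).

- If $t+d\le r+1$, then $g(k+d)-g(k)=2^{t+d-1}-\lfloor2^{t-1}\rfloor\ge2^{d-1}$.
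- If $t+d>r+1$ and $d\le r$, then $g(k)+2^{d-1}\le2^{r+1}\le g(k+d)$.
- If $d=r+1$, then $g(k+d)=2^{r+1}+\lfloor2^{t-1}\rfloor=g(k)+2^{d-1}$.
- If $d\ge r+2$, then $g(k+d)\ge2^{r+1}+2^t\ge2g(k)$. ∎

The induction in the next lemma follows the pattern of Wood's clique count [14, Theorem 2]. It is also close to Abedelfatah's argument [1] on Hilbert functions of ideals containing a regular sequence of products of linear forms. Here the products are $y_j\ell_j$, and no regular sequence is assumed.

**Lemma 3.2.** *For every nonempty $Y\subset X$ we have $|Y|\le g(w_2(Y)-1)$. If $|Y|\le10$, then also $|Y|\le g(v(Y)-1)$.*

*Proof.* Both assertions hold for singletons, and we use induction on $|Y|$.

Let $Z$ be the smaller of $Y^+$ and $Y^-$. Put $d=w(Z)$ and $k'=w_2(Y\setminus Z)-1$. Then $|Z|\le|Y\setminus Z|\le g(k')$, and $|Z|\le2^{d-1}$ by (2.9). By (3.2) and (2.8),

$$|Y|\le g(k')+\min\{g(k'),2^{d-1}\}\le g(k'+d)\le g(w_2(Y)-1).$$

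Now suppose $|Y|\le10$. If $|Y^+|\le|Y^-|$, take $Z=Y^+$ and $d=w(Z)$. Otherwise take $Z=Y^-$ and $d=u(Z)$. In the second case $Z$ has at most four points, no three of them collinear, so $d\ge\min\{|Z|,3\}$. In both cases, therefore, $|Z|\le2^{d-1}$. The preceding computation now applies with $v$ in place of $w_2$ and (2.7) in place of (2.8). ∎

For large sets, $u(Y^-)$ can be much smaller than $\log_2|Y^-|$, and this induction breaks down. We pass instead to an extremal subset, on which both inequalities in (2.7) can be used together.

**Lemma 3.3.** *We have*

$$v(X)\ge\Big(\frac e4-o(1)\Big)(\ln|X|)^2,$$

*where the error term depends only on $|X|$ and tends to zero as $|X|\to\infty$.*

*Proof.* Assume $|X|\ge2$, and put

$$R=\frac e2\ln|X|,\qquad\theta=(1+R)^{1/\sqrt R}.$$

For $0\le\tau\le R$ define

$$\phi(\tau)=\max_{\emptyset\ne Y\subset X}\big\{\tau\ln|Y|-v(Y)-R^{3/2}\ln w(Y)\big\}.$$

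We claim that for $\tau>0$ every maximizer $Y$ satisfies

$$\ln|Y|\le\frac{2\theta}e\,\tau+\ln(1+R).\tag{3.3}$$

We may assume $|Y|\ge2$. Put $\rho_\pm=|Y^\pm|/|Y|$. Comparing $Y$ with $Y\setminus Y^\pm$ and using (2.7), we obtain

$$w(Y^+)\le-\tau\ln(1-\rho_+),\qquad u(Y^-)\le-\tau\ln(1-\rho_-).\tag{3.4}$$

The left-hand sides are at least $1$. Hence

$$\rho_\pm\ge1-e^{-1/\tau}\ge\frac1{1+R}.\tag{3.5}$$

Comparing $Y$ with $Y^+$ gives

$$R^{3/2}\ln\frac{w(Y)}{w(Y^+)}\le-\tau\ln\rho_+\le R\ln(1+R).$$

Thus $w(Y^-)\le w(Y)\le\theta\,w(Y^+)$.

Set $a_1=-\ln(1-\rho_-)$ and $a_2=-\ln\rho_-$. Since $1-\rho_+\ge\rho_-$, it follows from (3.4) that

$$u(Y^-)\le\tau a_1,\qquad w(Y^-)\le\theta\tau a_2.$$

By (2.9), for every $\alpha\ge1$,

$$\ln|Y^-|\le\theta\tau\big[a_1\ln\alpha+a_2\ln(1+1/\alpha)\big].\tag{3.6}$$

If $\rho_-\ge\frac12$, take $\alpha=1$. The bracket is then at most $(\ln2)^2<2/e$.

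If $\rho_-<\frac12$, take $\alpha=(1-\rho_-)/\rho_-$. The bracket then equals $a_1(2a_2-a_1)$. From

$$e^{-a_2}=1-e^{-a_1}=2e^{-a_1/2}\sinh(a_1/2)\ge a_1e^{-a_1/2}$$

we get $2a_2-a_1\le-2\ln a_1$. So the bracket is at most $-2a_1\ln a_1\le2/e$.

In both cases, (3.5) and (3.6) yield (3.3).

The function $\phi$ is piecewise affine, $\phi(0)=-1$, and its slope on each piece is $\ln|Y|$ for a maximizer $Y$. Integrating (3.3) gives

$$\phi(R)\le\frac\theta eR^2+R\ln(1+R).$$

Taking $Y=X$ in the definition of $\phi(R)$, and recalling that $w(X)\le v(X)$, we find

$$v(X)\ge\frac{2-\theta}eR^2-R\ln(1+R)-R^{3/2}\ln v(X).$$

If $v(X)>R^2$, the desired bound already holds. Otherwise $\ln v(X)\le2\ln R$. Since $\theta\to1$ as $R\to\infty$, we obtain $v(X)\ge(1/e-o(1))R^2$, which is the assertion. ∎

For the lower bound we encode cliques by minimizers, in the spirit of Motzkin and Straus [11]. The encoding has to survive on a manifold of the right codimension. The empty set counts as a clique.

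**Lemma 3.4.** *Let $G$ be a graph with $d\ge1$ vertices and $k-d$ edges. For every $m\ge0$, the space $\mathcal P_{2d,m}$ contains a smooth submanifold of codimension $k$ on which (1.1) holds and $|\operatorname{sol}(p)|$ equals the number of cliques of $G$.*

*Proof.* Write $x=(\xi,\eta)\in\mathbf R^d\times\mathbf R^d$. Consider

$$F=\sum_{i=1}^dh_i^2+\sum_{i=1}^d\alpha_i\xi_i\eta_i+\sum_{\substack{i<j\\ ij\text{ not an edge}}}\alpha_{ij}\xi_i\xi_j.$$

Here each $h_i$ is an arbitrary affine function of $x$ close to $h_i^0=\xi_i+\eta_i-1$, and all the coefficients $\alpha_i,\alpha_{ij}$ are close to $1$. Clearly $F\ge0$ on the nonnegative orthant.

For $C\subset\{1,\dots,d\}$, set $\eta_i=0$ for $i\in C$ and $\xi_i=0$ for $i\notin C$. The equations $h_1=\dots=h_d=0$ then determine the other $d$ coordinates uniquely, and these coordinates are close to $1$. Call the resulting point $x_C$. Every zero of $F$ in the orthant is one of these points, and $F(x_C)=0$ exactly when $C$ is a clique.

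Consider the map $(h,\alpha)\mapsto F$ into the polynomials of degree at most two. At $h=h^0$, $\alpha=\mathbf 1$, the image of its derivative is spanned by

- the products of the $h_i^0$ with affine functions,
- the monomials $\xi_i\eta_i$,
- the monomials $\xi_i\xi_j$ for the non-edges $ij$.

Factoring out the products in the first item amounts to substituting $\eta=\mathbf 1-\xi$. The quotient by the whole image therefore has a basis consisting of $1$, the $\xi_i$, and the $\xi_i\xi_j$ for the edges $ij$. Its dimension is $k+1$.

Drop the constant term of $F$ to obtain a pair $(D,c)$. The image of the derivative of $(h,\alpha)\mapsto(D,c)$ has codimension $k$. Restrict this map to a small neighbourhood of $(h^0,\mathbf 1)$ in an affine subspace complementary to the kernel of the derivative. The restriction is an embedding onto a submanifold $W_0$ of codimension $k$ in the space of pairs $(D,c)$.

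Finally, let $(A,b)$ range over a small neighbourhood $W_1$ of $(0,-\mathbf 1)$. All the points $x_C$ remain feasible, so the solutions are exactly the $x_C$ with $C$ a clique. The first condition in (1.1) holds with $x_0=0$. The second holds because the quadratic part of $F$ is positive on the nonzero vectors of the orthant, both at $(h^0,\mathbf 1)$ and nearby. Thus $W_0\times W_1$ is the required manifold. ∎

**Proof of Theorem 3.1.** Let $k\ge1$, with $r,t$ as in (1.2). Take the complete graph on $r$ vertices. If $t\ge1$, add one vertex joined to $t-1$ of them. The numbers of vertices and edges of this graph add up to $k$, and it has $g(k)$ cliques. Hence $N_m(k)\ge g(k)$ by Lemma 3.4. For $k=0$, the same inequality follows by considering all data near $(I,0,0,-\mathbf 1)$.

For the upper bounds, suppose that $s\ge2$ and $\operatorname{codim}\Sigma_s(n,m)\le k$. Apply Lemma 2.2 with $\mathcal L=\mathcal P_{n,m}$. By (2.4),

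$$v(X)\le k+1.\tag{3.7}$$

(a) Write $\Lambda=U\oplus V$ and put $\delta=\dim V\le m$. Since $\Lambda\Lambda=U\Lambda+VV$,

$$w_2(X)\le v(X)+\binom{\delta+1}2.\tag{3.8}$$

If $b\ne0$, then $b^T\lambda\in U$ by (2.2), so $\delta\le m-1$. Thus (3.7) and (3.8) give

$$w_2(X)-1\le k+\binom m2.\tag{3.9}$$

If $b=0$, use Lemma 2.2(ii). The space $\mathcal T$ lies in $\{\dot b=0\}$ and has codimension at most $k-m$ there. Also, the restrictions of linear forms to $X$ exhaust $U$. Hence the constants and the functions $\Phi\dot p$ with $\dot b=0$ still span $U\Lambda$, and so $v(X)\le k-m+1$. Together with (3.8) and $\delta\le m$, this gives (3.9) again.

Lemma 3.2 now yields $s\le g\big(k+\binom m2\big)$. The order of growth for fixed $m$ follows from (3.1).

(b) Suppose that $k\le7$ and $N(k)>g(k)$. We may then take $s=g(k)+1\le10$ above. But (3.7) and the second assertion of Lemma 3.2 give $s\le g(k)$, a contradiction.

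For $k\le5$ we have $g(k)=k+1$. Since $g(6)=8$ and $g$ is strictly increasing, $N(k)\ge g(k)\ge k+2$ for all $k\ge6$.

(c) By (3.7) and Lemma 3.3,

$$k+1\ge\Big(\frac e4-o(1)\Big)(\ln s)^2,$$

uniformly in $n$ and $m$. This proves finiteness and the upper estimate. The lower estimate follows from $N(k)\ge g(k)$ and (3.1). ∎

We next translate codimension into a statement about families.

**Corollary 3.1.** *Let $m\ge0$ and $k\ge1$.*

(i) *Let $\psi:\mathbf R^k\to\mathcal P_{n,m}$ be a $C^1$ map. For almost every $q\in\mathcal P_{n,m}$,*

$$\nu(\psi(z)+q)\le N_m(k)\quad\text{for all }z\in\mathbf R^k.$$

(ii) *There exist $n$ and an affine map $\psi:\mathbf R^k\to\mathcal P_{n,m}$ with the following property. Every continuous family that is uniformly close enough to $\psi$ on the unit ball contains a problem $p$ with $\nu(p)\ge N_m(k)$.*

(iii) *Assertion (ii) also holds with the conclusion that $p$ satisfies (1.1) and has exactly $g(k)$ solutions.*

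*Proof.* For $s=N_m(k)+1$, the set $\Sigma_s$ is a finite union of $C^1$ manifolds of codimension greater than $k$. Hence the image of $\Sigma_s\times\mathbf R^k$ under $(p,z)\mapsto p-\psi(z)$ has measure zero. This proves (i).

For (ii), take a $C^1$ manifold $W\subset\Sigma_{N_m(k)}$ of codimension $k'\le k$. For (iii), take the manifold supplied by Lemma 3.4. If $k'=0$, a constant map $\psi$ suffices. Otherwise, write $W$ locally as $\{H=0\}$, where $H$ is a submersion into $\mathbf R^{k'}$. Using only $k'$ of the parameters, choose an affine $\psi$ such that $H\circ\psi$ vanishes at $0$ and has derivative $I$ there.

On a sufficiently small ball $\|z\|\le\varepsilon$ we have $\|z-H(\psi(z))\|\le\varepsilon/2$. If $\tilde\psi$ is continuous and close to $\psi$, then $z\mapsto z-H(\tilde\psi(z))$ maps this ball into itself. By Brouwer's theorem it has a fixed point $z$, and $\tilde\psi(z)\in W$. ∎

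The same proof turns Theorems 2.1 and 2.2 into statements about generic families of pairs $(c,b)$ and of triples $(D,c,b)$.

Our last result shows that the superpolynomial growth of $N(k)$ requires a growing number of variables.

**Theorem 3.2.** *Fix $n\ge2$. The largest $s$ such that $\operatorname{codim}\Sigma_s(n,m)\le k$ for some $m$ has order $k^{\lfloor n/2\rfloor}$ as $k\to\infty$.*

*Proof.* Take $X$ from Lemma 2.2. By Carathéodory's theorem, each multiplier $y(x)$ can be chosen with at most $n$ nonzero components. The matrix with rows $y(x)$ has rank at most $w(X)\le v(X)\le k+1$. Considering a basis of its rows, we see that it has at most $n(k+1)$ nonzero columns.

The corresponding constraints define a polyhedron. By Lemma 2.1(i), the points of $X$ lie in the relative interiors of distinct faces of it. By the Upper Bound Theorem [10], a polyhedron in $\mathbf R^n$ defined by $M$ inequalities has $O(M^{\lfloor n/2\rfloor})$ faces for fixed $n$. This gives the upper estimate.

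For the lower estimate, use Example 2.1 with $L=\lfloor n/2\rfloor$. If $n$ is odd, add a variable $x_n$ and the term $x_n^2$. There are $M^L$ solutions, while the whole data space has dimension $O(M)$. ∎

*Remarks.* For $m\ge2$ and $k\ge8$ we have not determined $N_m(k)$ exactly, and we do not know whether $N(k)=g(k)$ for all $k$. The loss in Theorem 3.1(a) comes from (3.8): perturbing $(P)$ produces products of a multiplier with an affine function, but not products of two multipliers.

## References

1. A. Abedelfatah, *On the Eisenbud–Green–Harris conjecture,* Proc. Amer. Math. Soc. **143** (2015), 105–115.
2. P. Bernard and G. Contreras, *A generic property of families of Lagrangian systems,* Ann. of Math. **167** (2008), 1099–1108.
3. J. Bolte, A. Daniilidis and A. S. Lewis, *Generic optimality conditions for semialgebraic convex programs,* Math. Oper. Res. **36** (2011), 55–70.
4. I. M. Bomze, W. Schachinger and R. Ullrich, *The complexity of simple models: a study of worst and typical hard cases for the standard quadratic optimization problem,* Math. Oper. Res. **43** (2018), 651–674.
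5. M. M. Deza and M. Laurent, *Geometry of Cuts and Metrics,* Springer, Berlin, 1997.
6. L. van den Dries, *Tame Topology and O-minimal Structures,* Cambridge University Press, Cambridge, 1998.
7. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization,* SIAM J. Optim. **26** (2016), 513–534.
8. M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities,* Springer, New York, 1973.
9. G. M. Lee, N. N. Tam and N. D. Yen, *Quadratic Programming and Affine Variational Inequalities: A Qualitative Study,* Springer, New York, 2005.
10. P. McMullen, *The maximum numbers of faces of a convex polytope,* Mathematika **17** (1970), 179–184.
11. T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán,* Canad. J. Math. **17** (1965), 533–540.
12. J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming,* Math. Oper. Res. **4** (1979), 425–430.
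13. N. N. Tam, *On continuity properties of the solution map in quadratic programming,* Acta Math. Vietnam. **24** (1999), 47–61.
14. D. R. Wood, *On the maximum number of cliques in a graph,* Graphs Combin. **23** (2007), 337–352.
15. G. M. Ziegler, *Lectures on 0/1-polytopes,* in: Polytopes – Combinatorics and Computation, Birkhäuser, Basel, 2000, 1–41.
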